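# Interpolation Is Universal: Every Augmentation Path Is Almost a Wasserstein Geodesic

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic data augmentation draws a point from the Wasserstein geodesic between two classes and labels it by its time $t$. We ask which statistical relations between the point and its label optimal transport permits. (1) Up to an arbitrarily small error, it permits all of them. Every path of distributions that is continuous in total variation is a Le Cam limit of Wasserstein geodesics between smooth, compactly supported densities. For absolutely continuous paths this holds in a stronger distance, which also controls the geodesic regularizer. (2) In the stronger distance, the dimension acts as a polynomial degree. Regular geodesics in $\mathbb R^d$ satisfy a Remez inequality of order $2d$, and they approximate a Gaussian path with a kink at the exact rate $1/d$. (3) On a finite grid of times, dimension one is already universal. As an application, we construct two almost separable classes for which the clean error and the augmented error of every classifier sum to almost one.

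## 1 Introduction

Interpolating between classes is a common way to regularize a classifier. Mixup (Zhang et al., 2018) joins independent samples by segments. Zhu et al. (2023) instead move one class distribution to the other along the Wasserstein geodesic $(\mu_t)$. They train on samples of $\mu_t$ with label $t$, and they penalize the variation of the loss along the path. For images, they compute the geodesic in the latent space of a stochastic encoder and then decode it.

The geodesic is a rigid object. Its particles move on straight lines, they never collide, and the distance $W_2(\mu_0,\mu_t)$ grows linearly. In the Gaussian model analyzed by Zhu et al., a sample of $\mu_t$ accordingly looks less like the first class and more like the second as $t$ grows. One may hope that some of this behavior holds for all data. This leads to our question: *what does being a Wasserstein geodesic imply about the information that an augmented sample carries on its label?*

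We treat $(\mu_t)$ as a statistical experiment with parameter $t$. Two paths are equivalent if an encoder turns the first into the second and a decoder turns it back, with neither knowing $t$. Both directions matter. With a decoder alone the question would be trivial, since one could translate a narrow bump and let the decoder read $t$ from its position. The encoder forbids such a hidden clock.

### 1.1 Related Work

**Failures of interpolation.** Guo et al. (2019) observed that Mixup points can land on real points with a different label. Chidambaram et al. (2022) computed the Mixup-optimal classifier and gave datasets on which it misclassifies training points. These examples use independent pairing. Pairing by optimal transport was proposed to respect the structure of the data better (Greenewald et al., 2021; Zhu et al., 2023). We work with exact optimal transport between populations, and we characterize all limiting behaviors, of which label conflict is one.

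**Structure of Wasserstein geodesics.** The classical constraint on geodesics is displacement convexity (McCann, 1997). Under curvature assumptions on the endpoints, functional inequalities propagate along them (Gozlan et al., 2026), while convexity of the support need not (Santambrogio and Wang, 2016). These properties depend on the Euclidean coordinates. We know of no earlier description of geodesics as statistical experiments.

**Universality.** Universality theorems for flows, such as those of Álvarez-López et al. (2026), concern sending one distribution close to another. Here a whole path must be matched in both directions by a single optimal map. Our proof uses two existing ideas. One is the representation of a law by an adapted Gaussian drift, as in Föllmer (1985) and in stochastic localization (Eldan, 2013). The other is the anisotropic scaling that relates triangular and optimal maps (Carlier et al., 2010). Adding dimensions to simulate arbitrary dynamics is in the spirit of Tao (2017).

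### 1.2 Contributions

We prove that Wasserstein geodesics are dense among all continuous paths of distributions (Theorem 3.1). We show that the dimension limits what a regular geodesic can do, with matching upper and lower bounds for a basic target (Theorem 4.2). This limit disappears if only finitely many times are inspected (Theorem 4.3). Finally, we show that geodesic augmentation can reverse the classification problem (Corollary 5.1).

## 2 Preliminaries

We write $\|\cdot\|$ for the total variation norm of a signed measure, which is the $L^1$ norm of its density. We identify measures with their densities when convenient.

**Wasserstein geodesic.** Let $P_0,P_1$ have finite second moments on $\mathbb R^d$, with $P_0$ absolutely continuous. A map $T$ with $T_\#P_0=P_1$ is optimal for the quadratic cost exactly when it is the gradient of a convex function (Brenier, 1991). The geodesic is then
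$$\mu_t=(T_t)_\#P_0,\qquad T_t=(1-t)\,\mathrm{Id}+tT,\qquad t\in[0,1].$$

**Paths and their distance.** A path $Q=(Q_t)_{t\in[0,1]}$ of probability measures on a Euclidean space is *absolutely continuous* if $Q_t=Q_0+\int_0^t\dot Q_s\,ds$ in $L^1(\mathfrak m)$, for some probability measure $\mathfrak m$ and some Bochner integrable $\dot Q$. For a path $\nu$ of signed measures and an interval $J$, put
$$\mathrm{Len}_J(\nu)=\sup_{t_0<\dots<t_k\text{ in }J}\sum_i\|\nu_{t_{i+1}}-\nu_{t_i}\|,\qquad \|\nu\|_*=\sup_t\|\nu_t\|+\mathrm{Len}_{[0,1]}(\nu).$$
For paths $Q$ and $\mu$, possibly on different spaces, define
$$\Delta(Q,\mu)=\max\Big\{\inf_K\|QK-\mu\|_*,\ \inf_L\|\mu L-Q\|_*\Big\},$$
where the encoder $K$ and the decoder $L$ are Markov kernels that do not depend on $t$. Replacing $\|\nu\|_*$ by $\sup_{t\in S}\|\nu_t\|$ gives the distance $\Delta_S\le\Delta$ of Le Cam (1964) for the parameter set $S\subset[0,1]$.

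Kernels contract these norms, so both distances satisfy the triangle inequality. They are unchanged by a fixed change of coordinates, and by appending an independent variable with a fixed law.

**Performance geodesic and regularizer.** For a classifier $f$ and a loss $l$, Zhu et al. define the performance geodesic $R(t)=\mathbb E_{x\sim\mu_t}\,l(f(x),t)$. Their regularizer is the total variation of $R$ on $[0,1]$.

Suppose that $|l|\le1$ and that $l$ is 1-Lipschitz in $t$. Then the supremum and the variation of $t\mapsto\int l(f(x),t)\,d\nu_t(x)$ are each at most $\|\nu\|_*$. Hence if $\Delta(Q,\mu)<\varepsilon$, every classifier on either path has a randomized counterpart on the other with the same performance geodesic and the same regularizer, up to $\varepsilon$.

## 3 Universality by interpolation

**Theorem 3.1.** *Let $Q$ be an absolutely continuous path and let $\varepsilon>0$. There are a dimension $d$ and densities $P_0,P_1\in C_c^\infty(\mathbb R^d)$ whose Wasserstein geodesic $\mu$ satisfies*
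$$\Delta(Q,\mu)<\varepsilon .$$
*The optimal map is smooth, with $\|DT-I\|_{\rm op}\le\varepsilon$, on a convex neighborhood of $\operatorname{supp}P_0$. If $Q$ is only continuous in total variation, the same holds with $\Delta_{[0,1]}$ in place of $\Delta$.*

The theorem follows from two propositions, which are proved in Appendix A.

### 3.1 Reduction: shear paths

A *shear* of $\mathbb R^n$ is a family of maps of the form
$$\Phi_t(\theta)_j=\theta_j+G_j(t,\theta_1,\dots,\theta_{j-1}),\qquad G_j(0,\cdot)=0. \tag{1}$$
Each $\Phi_t$ is a bijection that preserves volume. A *polynomial shear path* is a path $\nu_t=(\Phi_t)_\#\nu_0$ with polynomial $G_j$ and $\nu_0\in C_c^\infty(\mathbb R^n)$.

**Proposition 3.2.** *Every absolutely continuous path is a $\Delta$-limit of polynomial shear paths.*

The idea is to reveal a sample of $Q_t$ through many very noisy measurements. Given the earlier measurements, the next one is almost a Gaussian whose mean depends on $t$ and on the past. This is the structure (1).

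### 3.2 Straightening: logarithmic coordinates

**Proposition 3.3.** *Let $\nu$ be a polynomial shear path on $\mathbb R^n$. There are $d\ge n$ and a density $\chi$ on $\mathbb R^{d-n}$ with the following property. For every $\varepsilon>0$, some geodesic in $\mathbb R^d$, with $P_0,P_1,T$ as in Theorem 3.1, is within $\varepsilon$ of $\nu\otimes\chi$ in $C^1([0,1];L^1)$ after a change of coordinates independent of $t$. If $n=1$ and $\deg G_1\le m$, one can take $d=m+1$ and $T$ linear and diagonal.*

To see the mechanism, consider the optimal map
$$T(a,w_1,w_2)=\big(a,(1+\tau)w_1,(1+2\tau)w_2\big)$$
and the coordinate $\theta=a+\tau^{-2}(2\log w_1-\log w_2)$. Along the geodesic, $\theta$ increases by $t^2+O(\tau)$, while $w_1$ and $w_2$ move by only $O(\tau)$. If $w$ has a fixed smooth law independent of $\theta$, the straight motion is invisible as $\tau\to0$, and only the accelerated motion of $\theta$ remains. More coordinates produce any polynomial. Letting the rates depend on earlier coordinates produces any polynomial shear.

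**Proof of Theorem 3.1.** For absolutely continuous $Q$, combine the two propositions with the triangle inequality. A path that is continuous in total variation is a uniform limit of its piecewise linear interpolants, and these are absolutely continuous. ∎

## 4 Theoretical analysis of the dimension

**Problem set-up.** The dimension in Theorem 3.1 depends on $Q$ and $\varepsilon$. We now fix it.

**Definition 4.1.** A geodesic is *regular* if $P_0$ has a $C^1$ density and $T$ has a $C^2$ extension to a neighborhood of $\operatorname{supp}P_0$. Its *speed* at $t\in(0,1)$ is $\sigma(t)=\|\partial_t\mu_t\|$.

The geodesics in Theorem 3.1 are regular. The speed measures how fast the mean of a test bounded by one can change.

### 4.1 Dimension acts as degree

**Theorem 4.2.** *Let $d\ge1$.*

*(a) For every polynomial $h$ of degree at most $d-1$, the path $N(h(t),1)$ is a $\Delta$-limit of regular geodesics in $\mathbb R^d$. Their optimal maps are linear, diagonal and tend to the identity. Their speeds converge uniformly to $\sqrt{2/\pi}\,|h'|$.*

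*(b) Let $0<\delta<1/2$ and let $J\subset[\delta,1-\delta]$ have positive measure. Every regular geodesic in $\mathbb R^d$ satisfies*
$$\sup_{\delta\le t\le1-\delta}\sigma(t)\le\Big(\frac{8}{\delta|J|}\Big)^{2d}\int_J\sigma(s)\,ds .$$

*(c) Let $Q^*_t=N((t-\frac12)_+,1)$. There are absolute constants $c,C>0$ such that*
$$\frac cd\le\inf\big\{\Delta(Q^*,\mu):\mu\text{ is a regular geodesic in }\mathbb R^d\big\}\le\frac Cd .$$

**Remark:** Part (b) says that a geodesic which is almost frozen on $J$ is almost frozen at all interior times. The constant involves no bound on the derivatives of $P_0$ or $T$. The exponent must be linear in $d$. Indeed, for $d\ge2$, apply (a) to $h=(t-\frac12)^{d-1}$ and take an interval $J$ centered at $\frac12$. Then $\sigma(3/4)/\int_J\sigma$ tends to $2(d-1)(2|J|)^{-(d-1)}$.

### 4.2 Finite grids need one dimension

Zhu et al. suggest locating the worst-case barycenter by a grid search over $t$. On a grid, the dimension imposes no restriction.

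**Theorem 4.3.** *Let $S\subset[0,1]$ be finite, let $(Q_t)_{t\in S}$ be any probability measures on a Euclidean space, and let $\varepsilon>0$. There are two compactly supported densities on $\mathbb R$ whose geodesic satisfies $\Delta_S(Q,\mu)<\varepsilon$.*

Both theorems are proved in Appendix A.

## 5 Examples and Discussion

**Other augmentations are almost geodesics.** The mixture path $(1-t)Q_0+tQ_1$ creates no new inputs, and it is the usual contrast to displacement interpolation. By Theorem 3.1 it is a $\Delta$-limit of Wasserstein geodesics. The Mixup path between two densities is continuous in total variation, so it is a Le Cam limit of geodesics.

**Label reversal.** Let $\mathrm{err}(f)$ be the error of a binary classifier on two equally likely classes $P_0,P_1$. Let $\mathrm{err}_{\rm aug}(f)$ be its error on augmented data, where $t$ is uniform on $[0,1]$, $x\sim\mu_t$, and the label is $\mathbf 1\{t>\frac12\}$.

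**Corollary 5.1.** *For every $\varepsilon>0$ there are smooth, compactly supported classes with Bayes error at most $\varepsilon$ such that*
$$|\mathrm{err}(f)+\mathrm{err}_{\rm aug}(f)-1|\le\varepsilon\qquad\text{for every classifier } f .$$
*The optimal map only rescales each feature by a factor within $\varepsilon$ of one.*

*Proof.* Fix a large $M$ and a small $\eta$. By Weierstrass's theorem, choose a polynomial $h$ with $h(0)=0$ and $h(1)=M$ that is within $\eta$ of $M$ on $[\eta,\frac12-\eta]$ and within $\eta$ of $0$ on $[\frac12+\eta,1-\eta]$. Take a geodesic at distance less than $\eta$ from $N(h(t),1)$, as constructed for Theorem 4.2(a).

The decoder shows that the Bayes error is at most $\mathbb P(N(0,1)>M/2)+\eta$. The encoder shows that $\|\mu_t-P_1\|\le3\eta$ on the first interval and $\|\mu_t-P_0\|\le3\eta$ on the second. The remaining times have measure $4\eta$. Hence $\mathrm{err}_{\rm aug}(f)$ is within $6\eta$ of $\frac12P_1(f=1)+\frac12P_0(f=0)=1-\mathrm{err}(f)$. ∎

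With equal amounts of clean and augmented data, every classifier therefore has training risk close to $\frac12$, although the clean problem is almost noiseless.

**Why the Gaussian model behaves well.** Suppose that $P_0$ is log-concave and that $\mu_t$ has density $\rho_t$. By the Jacobian equation of McCann (1997) and the concavity of $\log\det$, the function $\ell_t=\log(\rho_t/\rho_0)(T_tx)$ is convex in $t$. Since $\ell_0=0$, its positive part is nondecreasing. So is
$$\|\mu_t-P_0\|=2\,\mathbb E_{x\sim P_0}(1-e^{-\ell_t})_+ .$$
Thus a geodesic never returns toward a log-concave class. By Theorem 3.1, optimality of the transport alone does not give this property.

**Scope.** Our densities are concentrated near submanifolds and may be very anisotropic. The endpoints of the geodesic are within $\varepsilon$ of the encoded classes and need not equal them. The results rule out guarantees that use only the geodesic property. They do not say that trained encoders typically produce such examples.

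## 6 Conclusion and Future Work

As statistical experiments, Wasserstein geodesics are dense among continuous paths, and their dimension behaves like the degree of a polynomial. Guarantees for geodesic augmentation therefore need assumptions on the classes or on the encoder.

Our lower bound concerns regular geodesics and the distance $\Delta$. We do not know whether some fixed dimension is universal for $\Delta_{[0,1]}$, which lies between the settings of Theorems 4.2 and 4.3. The corresponding question for barycenters of three or more classes is also left open.

## Appendix A: Theoretical results

### A.1 Two lemmas

**Lemma A.1.** *Let $U\subset\mathbb R^n$ be open and let $\rho\in C_c^\infty(U)$. Let $\Psi:[0,1]\times U\to\mathbb R^n$ be smooth, with each $\Psi_t$ a diffeomorphism onto its image. Then $t\mapsto(\Psi_t)_\#\rho$ belongs to $C^1([0,1];L^1)$, and*
$$\partial_t(\Psi_t)_\#\rho=-(\Psi_t)_\#\operatorname{div}(\rho V_t),\qquad V_t=(D\Psi_t)^{-1}\partial_t\Psi_t. \tag{2}$$
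*If maps $\Psi^k$ of the same kind converge to $\Psi$ in $C^2$ on compact sets, the corresponding paths converge in $C^1([0,1];L^1)$.*

*Proof.* For a test function $f$, we have $\frac d{dt}\int f(\Psi_t)\rho=\int\nabla(f\circ\Psi_t)\cdot V_t\,\rho$. Integrating by parts gives (2).

By compactness of $[0,1]$, continuity and convergence both reduce to the following claim. If $f_k\to f$ in $L^1(U)$, and diffeomorphisms $\Theta_k$ converge to a diffeomorphism $\Theta$ in $C^1_{\rm loc}(U)$, then $(\Theta_k)_\#f_k\to\Theta_\#f$ in $L^1$.

Pushforwards are linear contractions, so we may assume that $f_k=f$ is continuous, nonnegative and compactly supported. For $y\in\Theta(U)$, the inverse function theorem shows that $\Theta_k^{-1}(y)$ is eventually defined and tends to $\Theta^{-1}(y)$. The densities therefore converge pointwise on $\Theta(U)$. Their masses are equal, so Scheffé's lemma proves the claim. ∎

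**Lemma A.2.** *Let $G(t,\theta)$ be a polynomial with $G(0,\cdot)=0$. There are polynomials $g_1,\dots,g_m$ and numbers $c_r(\tau)$ such that, as $\tau\downarrow0$,*
$$\sum_{r=1}^mc_r(\tau)\log\big(1+t\tau g_r(\theta)\big)\to G(t,\theta)$$
*in $C^2$ on compact sets. If $G$ depends only on $t$ and has degree at most $m$, one can take $g_r=r$.*

*Proof.* The sum $\sum_{r=1}^k(-1)^{k-r}\binom kr r^i$ equals $0$ for $1\le i<k$ and $k!$ for $i=k$. Expanding the logarithm therefore gives
$$z^k=\lim_{\tau\downarrow0}\frac1{(k-1)!\,\tau^k}\sum_{r=1}^k(-1)^{r-1}\binom kr\log(1+r\tau z).$$
The limit is locally uniform on $\mathbb C$, so it holds with all derivatives. Taking $z=tg(\theta)$ proves the lemma for $t^kg(\theta)^k$, and $g=1$ gives the last assertion.

The polynomials $(z+i)^k$, $0\le i\le k$, span all polynomials of degree at most $k$. Hence, for $k\ge1$, any $t^kp(\theta)$ is a linear combination of the functions $t^k(p(\theta)+i)^k$. ∎

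### A.2 Proof of Proposition 3.2

**Step 1: a finite alphabet.** Take increasing finite partitions that generate the Borel sets. Conditional expectation in $L^1(\mathfrak m)$ with respect to a partition is a Markov kernel: record the cell, then resample from $\mathfrak m$ within it. These operators are contractions and converge strongly to the identity. By dominated convergence applied to $\dot Q_s$, the images of $Q$ converge to $Q$ in $\|\cdot\|_*$.

We may thus replace $Q$ by its vector of cell probabilities $p(t)=(p_1(t),\dots,p_k(t))$. After mollifying in $t$ and mixing in a small multiple of the uniform law, we may assume that every $p_a$ is smooth and positive.

**Step 2: noisy measurements.** Fix $M>0$ and an integer $N\ge2M$, and put $\eta=\sqrt{M/N}$. Draw $a\sim p(t)$ and observe
$$Z_j=\eta e_a+\xi_j\in\mathbb R^k,\qquad 1\le j\le N,$$
where the $\xi_j$ are independent standard Gaussians. Let $A_t$ be the law of $Z$. It is the image of $p(t)$ under a fixed kernel.

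Given $a$, the vector $N^{-1/2}\sum_jZ_j$ has law $N(\sqrt Me_a,I)$. Its largest coordinate identifies $a$, except with probability at most $ke^{-M/4}$. Hence
$$\Delta(p,A)\le2ke^{-M/4}\|p\|_*$$
for all $N$. Fix $M$ so that this is small.

**Step 3: adapted Gaussian shifts.** Let $\pi_j(t,z_{<j})$ be the posterior law of $a$ given the first $j-1$ observations, so that
$$(\pi_j)_a\ \propto\ p_a(t)\exp\Big(\eta\sum_{i<j}z_{i,a}\Big).$$
Under $A_t$, the law of $Z_j$ given the past is $\sum_a(\pi_j)_aN(\eta e_a,I)$. Let $B_t$ be the law obtained by using $N(\eta\pi_j,I)$ instead:
$$Z_j=\eta\,\pi_j(t,Z_{<j})+\xi_j. \tag{3}$$
Writing $\pi=\pi_j$, the $\chi^2$ divergence of the first conditional law from the second is
$$\sum_{a,b}\pi_a\pi_b\,e^{\eta^2\langle e_a-\pi,\,e_b-\pi\rangle}-1\le4\eta^4 .$$
Here the linear terms cancel, the exponents are at most $2\eta^2\le1$ in absolute value, and $e^x-1-x\le x^2$ for $|x|\le1$. Relative entropy is at most the $\chi^2$ divergence, so its chain rule and Pinsker's inequality give
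$$\sup_t\|A_t-B_t\|\le\sqrt{8M^2/N}. \tag{4}$$

Next we bound second derivatives in $t$ uniformly in $N$. Dots denote derivatives at fixed $z$. Clearly $\|\ddot A_t\|\le\sum_a|\ddot p_a(t)|$. The vector $\pi_j$ is the softmax of the sum of $\log p(t)$ and a vector independent of $t$. Thus $|\dot\pi_j|$ and $|\ddot\pi_j|$ are bounded by a constant $C_p$ that depends only on $p$. The log-density $\ell$ of $B_t$ satisfies
$$\dot\ell=\eta\sum_j\dot\pi_j\cdot\xi_j,\qquad\ddot\ell=\eta\sum_j\ddot\pi_j\cdot\xi_j-\eta^2\sum_j|\dot\pi_j|^2 .$$
The sums that contain $\xi_j$ are martingales under $B_t$. Therefore
$$\|\ddot B_t\|\le\mathbb E\big(\dot\ell^2+|\ddot\ell|\big)\le2C_p^2M+C_p\sqrt M .$$
For $E=A-B$ and $0<b\le\frac12$, Taylor's formula gives
$$\|\dot E_t\|\le\frac2b\sup_s\|E_s\|+\frac b2\sup_s\|\ddot E_s\|.$$
Let $N\to\infty$, using (4), and then let $b\to0$. We obtain $\|A-B\|_*\to0$. Fix a large $N$.

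**Step 4: truncation and polynomials.** By (3), $B_t=(\Xi_t)_\#\gamma$, where $\gamma$ is the standard Gaussian density on $\mathbb R^{kN}$ and
$$\Xi_t^{-1}(z)_j=z_j-\eta\pi_j(t,z_{<j}).$$
This map has unit Jacobian, and $|\partial_t\Xi_t^{-1}|\le C_p\sqrt M$. Hence
$$\|(\Xi_\cdot)_\#f\|_*\le\|f\|_{L^1}+C_p\sqrt M\,\|\nabla f\|_{L^1}.$$
We may therefore replace $\gamma$ by a probability density $\nu_0\in C_c^\infty$ that is close to it in $W^{1,1}$.

After the fixed change of coordinates $\Xi_0^{-1}$, the path is $(\Phi_t)_\#\nu_0$ with $\Phi_t=\Xi_0^{-1}\circ\Xi_t$. This has the form (1) with smooth $G_j$. Approximate each $G_j$ by polynomials in $C^2$ on $[0,1]$ times a large cube, and subtract their values at $t=0$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Proposition 3.3

We may assume that $\varepsilon<1$.

**Step 1: straight lines.** Apply Lemma A.2 to each $G_j$. This gives functions $g_{j,r}(\theta_{<j})$ and numbers $c_{j,r}(\tau)$ for $1\le r\le m_j$. Modify the $g_{j,r}$ outside a large cube containing $\operatorname{supp}\nu_0$ so that they are smooth and bounded. Take $\tau$ so small that $|\tau g_{j,r}|\le\varepsilon/2$ everywhere.

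We use blocks of coordinates $x_j=(a_j,w_j)\in\mathbb R\times(0,\infty)^{m_j}$, so that $d=n+\sum_jm_j$. Set
$$\theta_j(x)=a_j+\sum_rc_{j,r}(\tau)\log w_{j,r}.$$
The map $\Gamma:x\mapsto(\theta,w)$ is a diffeomorphism of $\{w>0\}$. Define
$$\varphi_j(x)=\frac\tau2\sum_rg_{j,r}\big(\theta_{<j}(x)\big)\,w_{j,r}^2,\qquad v=(\nabla_{x_1}\varphi_1,\dots,\nabla_{x_n}\varphi_n).$$
The function $\varphi_j$ depends only on $x_1,\dots,x_j$. In the coordinates $(\theta,w)$, the map $\mathrm{Id}+tv$ reads
$$w_{j,r}\mapsto\big(1+t\tau g_{j,r}(\theta_{<j})\big)w_{j,r},\qquad
\theta_j\mapsto\theta_j+\sum_rc_{j,r}(\tau)\log\big(1+t\tau g_{j,r}(\theta_{<j})\big).$$
It is a diffeomorphism, since it can be inverted one block at a time. By Lemma A.2, as $\tau\to0$ it converges to $(\Phi_t(\theta),w)$ in $C^2$ on compact sets, for $\theta$ in the cube.

Fix a probability density $\chi\in C_c^\infty((1,2)^{d-n})$ and put $\rho=(\Gamma^{-1})_\#(\nu_0\otimes\chi)$. By Lemma A.1, we can fix $\tau$ so that $\Gamma_\#(\mathrm{Id}+tv)_\#\rho$ is within $\varepsilon/2$ of $\nu_t\otimes\chi$ in $C^1([0,1];L^1)$.

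**Step 2: optimality.** The field $v$ is triangular, and it need not be a gradient. We correct this by the scaling of Carlier et al. (2010). Let $U$ be a bounded open box that contains $\operatorname{supp}\rho$ and whose closure lies in $\{w>0\}$. For $\lambda>0$, put
$$\Lambda x=(\lambda x_1,\lambda^2x_2,\dots,\lambda^nx_n),\qquad\varphi^\lambda(y)=\sum_i\lambda^{2i}\varphi_i(\Lambda^{-1}y).$$
The $(j,k)$ block of $D^2\varphi^\lambda(\Lambda x)$ is
$$\sum_{i\ge\max(j,k)}\lambda^{2i-j-k}D^2_{x_jx_k}\varphi_i(x).$$
The exponent is positive unless $i=j=k$. As $\lambda\to0$, the Hessian therefore converges uniformly on $U$ to a diagonal matrix with entries $0$ and $\tau g_{j,r}$.

For small $\lambda$, we thus have $\|D^2\varphi^\lambda\|_{\rm op}\le\varepsilon$ on the box $\Lambda U$. So $T=\mathrm{Id}+\nabla\varphi^\lambda$ is the gradient of a smooth, uniformly convex function there. It is the optimal map from $P_0=\Lambda_\#\rho$ to $P_1=T_\#P_0$. Both densities lie in $C_c^\infty$, and each $T_t$ is a diffeomorphism of $\Lambda U$ onto its image.

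Finally, $\Lambda^{-1}\circ T_t\circ\Lambda=\mathrm{Id}+tv^\lambda$, where
$$v^\lambda_j=\sum_{i\ge j}\lambda^{2(i-j)}\nabla_{x_j}\varphi_i\ \longrightarrow\ v_j\quad\text{in }C^2(\overline U).$$
By Lemma A.1, for small $\lambda$ the path $(\Gamma\circ\Lambda^{-1})_\#\mu_t$ is within $\varepsilon$ of $\nu_t\otimes\chi$.

If $n=1$, we take $g_{1,r}=r$. Then $T$ fixes $a_1$ and multiplies $w_{1,r}$ by $1+r\tau$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: part (a).** After a translation, $h(0)=0$. Approximate the standard Gaussian density $\gamma$ in $W^{1,1}$ by probability densities in $C_c^\infty$. Their translates by $h(t)$ converge in $C^1([0,1];L^1)$. Now apply Proposition 3.3 with $n=1$ and $m=d-1$. The speeds converge as claimed, because $\|\gamma'\|_{L^1}=\sqrt{2/\pi}=:\kappa$.

**Step 2: the speed is an integral of rational functions.** Consider a regular geodesic with densities $\rho_t$, and let $\Omega=\operatorname{supp}P_0$. On $\Omega$, the matrix $DT$ has eigenvalues $\lambda_i(x)\ge0$, and
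$$|T_tx-T_tx'|\ge(1-t)|x-x'|.$$
Thus $\{(t,T_tx):0<t<1,\ x\in\Omega\}$ is closed in $(0,1)\times\mathbb R^d$, and $\rho_t$ vanishes off this set. Near each of its points, $\rho_t=(\rho_0/\det DT_t)\circ T_t^{-1}$ for a local inverse of $T_t$. Hence $\rho_t(y)$ is jointly $C^1$.

Applying monotone convergence to the dyadic partitions of a compact interval $J\subset(0,1)$ gives
$$\mathrm{Len}_J(\mu)=\int_J\sigma. \tag{5}$$
The local computation behind (2) gives
$$\sigma(t)=\int_\Omega|r_x(t)|\,dx,\qquad r_x(t)=\operatorname{div}\big(\rho_0\,(DT_t)^{-1}(T-\mathrm{Id})\big)(x).$$
The adjugate of $DT_t$ has degree at most $d-1$ in $t$, and its determinant has degree at most $d$. By the quotient rule,
$$r_x(t)=\frac{p_x(t)}{D_x(t)^2},\qquad\deg p_x\le2d-1,\qquad D_x(t)=\prod_{i=1}^d\big(1-t+t\lambda_i(x)\big). \tag{6}$$
In particular, all poles of $r_x$ are real and lie outside $(0,1)$.

**Step 3: part (b).** The inequality of Remez (1936) implies that $\sup_{[0,1]}|p|\le(4/|E|)^k\sup_E|p|$ for every polynomial $p$ of degree at most $k$ and every $E\subset[0,1]$ of positive measure.

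Take $E$ to be the subset of $J$ on which $|p_x|$ is at most twice its mean over $J$. Then $|E|\ge|J|/2$, and so
$$\sup_{[0,1]}|p_x|\le(8/|J|)^{2d}\int_J|p_x|.$$
For $s,t\in[\delta,1-\delta]$ we have $D_x(s)\le\delta^{-d}D_x(t)$. Therefore $|r_x(t)|\le(8/(\delta|J|))^{2d}\int_J|r_x|$. Integrating over $x$ proves (b).

**Step 4: the upper bound in (c).** By Jackson's theorem in $L^1$, a function of variation one on $[0,1]$ is within $C/(k+1)$ of a polynomial of degree at most $k$ (DeVore and Lorentz, 1993).

Let $h_*(t)=(t-\frac12)_+$. We obtain a polynomial $h$ of degree at most $d-1$ with $h(0)=0$ and $\int_0^1|h'-h_*'|\le C/d$; for $d=1$, take $h=0$. Then also $\sup|h-h_*|\le C/d$. Since $\gamma'$ and $\gamma''$ are integrable, $\|N(h,1)-Q^*\|_*\le C'/d$. Now apply (a).

**Step 5: a Bernstein inequality.** Borwein and Erdélyi (1996) proved the following. If a rational function $g$ has poles $a_j$, counted with multiplicity and with $|a_j|\ne1$, then for $|z|=1$,
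$$|g'(z)|\le\max\Big\{\sum_{|a_j|>1}\frac{|a_j|^2-1}{|a_j-z|^2},\ \sum_{|a_j|<1}\frac{1-|a_j|^2}{|a_j-z|^2}\Big\}\sup_{|\zeta|=1}|g(\zeta)|.$$
By passing to the limit, a pole at infinity contributes $1$ to the first sum.

Let $f$ be a rational function of degree at most $N$ whose finite poles are real and have modulus at least $2$. Apply the inequality to $g(z)=f((z+z^{-1})/2)$. This function has at most $N$ poles with $|a|\le\frac13$, at most $N$ with $|a|\ge3$, and no others. Each term in the sums is at most $2$, so
$$\Big|\frac d{d\vartheta}f(\cos\vartheta)\Big|\le2N\sup_{[-1,1]}|f|.$$
Consequently $|f(\cos\vartheta)|\ge\frac12\sup|f|$ on a subinterval of $[0,\pi]$ of length $1/(4N)$. This gives $\sup|f|\le8N\int_0^\pi|f(\cos\vartheta)|\,d\vartheta$. Combining the two bounds, for $0\le u\le1$ we get
$$|f(u)-f(-u)|\le16\pi N^2u\int_{-1}^1\frac{|f(z)|}{\sqrt{1-z^2}}\,dz. \tag{7}$$

**Step 6: the lower bound in (c).** Suppose that $\Delta(Q^*,\mu)<\varepsilon$. The speed of $Q^*$ is $\sigma_*=\kappa\mathbf 1_{t>1/2}$. Kernels contract length, so the encoder and (5) give $\int_E(\sigma-\sigma_*)\le\varepsilon$ for every finite union $E$ of compact intervals in $(0,1)$. The decoder gives the same bound for $\sigma_*-\sigma$. By approximation both bounds hold for all measurable $E$, and hence
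$$\int_0^1|\sigma-\sigma_*|\le2\varepsilon .$$
Put $s(u)=\sigma((u+2)/4)$ for $u\in[-1,1]$. This function is finite by (b), and
$$\int_{-1}^1|s-\kappa\mathbf 1_{u>0}|\le8\varepsilon. \tag{8}$$

Let $n=2d+1$. We may assume that $\varepsilon\le1/n$, since otherwise there is nothing to prove. The function
$$F(u)=(1-u^2)\Big(\frac{\sin(n\arcsin u)}{nu}\Big)^2$$
is an even polynomial of degree $2n$. It satisfies $F(u)/\sqrt{1-u^2}\le\min\{1,(nu)^{-2}\}$, and $F(u)\ge\frac13$ for $|u|\le1/n$. By (8),
$$\int_{-1}^1\frac{sF}{\sqrt{1-u^2}}\,du\le\frac{4\kappa}n+8\varepsilon\le\frac{12}n .$$

By (6), inequality (7) applies to $f(u)=r_x((u+2)/4)F(u)$ with $N=3n$. Integrating it over $x$ gives
$$|s(u)-s(-u)|\le C_1nu\qquad(0\le u\le1/n),$$
with an absolute constant $C_1\ge1$. Take $b=\kappa/(C_1n)$. Using (8) again,
$$\kappa b-8\varepsilon\le\int_0^b\big(s(u)-s(-u)\big)\,du\le\frac{\kappa b}2 .$$
Thus $\varepsilon\ge\kappa^2/(16C_1n)$, which proves (c). ∎

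### A.5 Proof of Theorem 4.3

**Step 1: a shear of the torus.** Extend $(Q_t)_{t\in S}$ to a piecewise linear path. By Proposition 3.2, we may assume that it is a polynomial shear path on $\mathbb R^n$. Cut off the $G_j$ outside a large cube, and then rescale and translate. We may then assume that all $Q_t$ are supported in $(0,1)^n$ and that the $G_j$ extend periodically.

Now $\Phi_t$ is a volume-preserving homeomorphism of $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and $Q_t$ has the continuous density $q_t=q_0\circ\Phi_t^{-1}$.

**Step 2: packing the torus into a line.** Fix $\delta\in(0,1)$. We construct frequencies $\omega_1,\dots,\omega_n$, a finite union $U\subset[0,1]$ of disjoint closed intervals with $|U|>1-\delta$, and a function $s:U\to(0,\delta)$ that is constant on each interval. With
$$\theta(u)=(\omega_ju\bmod1)_{j\le n},\qquad H_t(u)=u+\log(1+ts(u)),$$
they will have three properties.

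1. $H_1$ is strictly increasing on $U$.
2. For all $j$, $t\in S$ and $u\in U$, the number $\omega_j\log(1+ts(u))$ is at distance less than $\delta$ from $G_j(t,\theta_{<j}(u))$ modulo one.
3. $|m\cdot\omega|\ge1/\delta$ for every nonzero $m\in\mathbb Z^n$ with $|m|_\infty\le1/\delta$.

Start with $U=[0,1]$ and $s=\delta/2$, and suppose that the first $j-1$ frequencies have been chosen. Cut finitely many tiny gaps in $U$, keeping $|U|>1-\delta$, so that each $G_j(t,\theta_{<j}(u))$ oscillates by less than $\delta/2$ on each interval. The intervals are separated and the earlier inequalities are strict. Hence the value of $s$ on each interval can vary in a small open window without violating property 1 or the earlier cases of property 2.

On each window, the curve
$$s\mapsto\big(\omega\log(1+ts)\bmod1\big)_{t\in S\setminus\{0\}}$$
equidistributes as $\omega\to\infty$. Indeed, a nontrivial integer combination of the functions $\log(1+ts)$ is analytic and nonconstant, because their derivatives have distinct poles. It therefore pushes Lebesgue measure forward to an absolutely continuous measure, and the Riemann–Lebesgue lemma verifies Weyl's criterion.

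For every large $\omega_j$, we can thus choose $s$ in each window so that property 2 holds for $j$. Taking $\omega_j$ large also gives property 3 for the first $j$ frequencies. This completes the induction.

**Step 3: the geodesic.** Let $P_0$ be the law of $e^u$, where $u$ has density proportional to $q_0(\theta(u))\mathbf 1_U(u)$. The map $T(x)=x(1+s(\log x))$ is increasing on $\operatorname{supp}P_0$, so it is the optimal map onto $P_1=T_\#P_0$. In the coordinate $u$, the map $T_t$ is $H_t$. It is injective, and it translates each interval by at most $\delta$.

Let $\delta\to0$. By property 3, the image of Lebesgue measure on $[0,1]$ under $\theta$ converges weakly to the uniform measure on $\mathbb T^n$. In particular, the normalizing constant of $P_0$ tends to one. By property 2,
$$q_0(\theta(u))=q_t\big(\Phi_t(\theta(u))\big)=q_t\big(\theta(H_tu)\big)+o(1)$$
uniformly over $u\in U$ and $t\in S$. The set $H_t(U)$ differs from $[0,1]$ by a set of measure at most $3\delta$. So, in the coordinate $u$, the measure $\mu_t$ is within $o(1)$ of $q_t(\theta(u))\mathbf 1_{[0,1]}\,du$ in total variation.

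Finally, fix a partition of $\mathbb T^n$ into cubes on which every $q_t$, $t\in S$, oscillates by at most $\varepsilon/2$. The encoder sends a point of a cube $C$ to a uniform point of $\theta^{-1}(C)\cap[0,1]$. The decoder sends $u$ to a uniform point of the cube that contains $\theta(u)$. Since $|\theta^{-1}(C)\cap[0,1]|\to|C|$, both errors are at most $\varepsilon/2+o(1)$. Hence $\Delta_S(Q,\mu)<\varepsilon$ for small $\delta$. ∎
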